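# Mean-Field Model Selection Can Overfit Without Bound in Correctly Specified Latent Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized asymptotic Bayesian (FAB) inference selects the number of features of a latent feature model (LFM) by maximizing a penalized mean-field lower bound. We study the global maximizer when the model is correct, the data dimension is fixed, and the true features are linearly independent. If these features are orthogonal in the metric of the noise, selection from any fixed range containing their number is consistent. If some two are not orthogonal and the noise is sufficiently low, every additional feature strictly increases the large-sample limit of the bound. Almost surely, the criterion then eventually keeps all the features it is offered. The same failure occurs for variational Bayes with a fixed positive prior and for variational EM with any sublinear penalty. Removing the factorization over features restores consistency.

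## 1 Introduction

FAB inference [2] selects the size of a latent variable model by starting from a large model and letting a penalty remove the unnecessary parts. Hayashi and Fujimaki [1] developed it for LFMs, in which each observation is a noisy sum of features that are switched on independently. To obtain a tractable E-step, they factorize the posterior over the features. The same mean-field approximation underlies variational EM [3] and variational Bayes (VB) [4] for these models.

To our knowledge, it has not been determined whether these criteria find the true number of features as the sample size $N$ grows. The analysis in [1] concerns terms of order $\log N$, whereas the factorization changes the objective at order $N$. The best-known effect of factorization is excessive pruning [8], so one might expect too few features at worst.

This paper proves that the error can go in the opposite direction, without limit. For linearly independent true features and sufficiently low noise, the global maximizer of the FAB criterion obeys a dichotomy:

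- If the features are orthogonal, it selects their number consistently (Theorem 4).
- Otherwise, it eventually prunes nothing, however many features are allowed (Theorem 2 and Corollary 3).

The noise threshold depends on the true model but not on the number of fitted features. With two or more true features, the second case is the generic one.

The mechanism is as follows. A factorized posterior cannot hesitate between two explanations that differ in several features, so it chooses one of them. This makes the estimated noise too small, and another feature can then gain by covering the missing tails. The main difficulty is to show that no number of surplus features removes this opportunity. Section 3 gives the size of the effect and a result on bias at every noise level. All proofs are in the supplementary materials.

**Notation** We write $w_k$ for the $k$-th column of $W$, and $|v|_\Lambda^2=v^\top\Lambda v$. The standard normal density is $\phi$, and $\mathbf e_k$ is a coordinate vector. The divergence between Bernoulli laws is $\mathrm{kl}(\mu,\pi)$, and $q_\mu$ is the product Bernoulli law with mean vector $\mu$.

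### 1.1 Related Work

**Selection by lower bounds** Hayashi, Maeda and Fujimaki [5] argue that a generalized FAB objective recovers the true dimension at its global optimum. Zhang and Yang [6] prove selection consistency of the variational bound for regular models. In both works the latent variables of one observation keep an unrestricted joint law, so the factorization studied here is absent. Chérief-Abdellatif [7] proves oracle inequalities, which do not address recovery of the model size.

**Bias of factorized posteriors** Mean-field learning favors orthogonal loadings and prunes dimensions in factor analysis [8, 9]. Shah, Knowles and Ghahramani [10] show by example and experiment that it handles correlated binary features poorly. We use three further ideas from the literature. Westling and McCormick [11] treat variational estimators as M-estimators. Bryant and Williamson [12] show that hard classification biases mixture estimates. Lücke and Warnken [13] express the bound at a stationary point as a sum of entropies.

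**Other inconsistency results** Dirichlet and Pitman–Yor mixtures are inconsistent for the number of components because of their priors [14]. Finite mixtures select a diverging number under misspecification [15]. In our setting the model is correct and no prior is needed. The approximation alone causes the divergence.

## 2 The FAB Criterion and Its Limit for LFMs

An LFM with $K$ features and parameter $\theta=(W,b,\lambda,\pi)$ generates $x\in\mathbb R^D$ by

$$x=Wz+b+\varepsilon,\qquad z_k\sim\mathrm{Bern}(\pi_k),\qquad \varepsilon\sim N(0,\Lambda^{-1}),\quad\Lambda=\mathrm{diag}(\lambda),\tag{1}$$

with $z_1,\dots,z_K,\varepsilon$ independent. We write $P_\theta$ for the law of $(x,z)$ and $p_\theta$ for the density of $x$. As in [1], no bound is placed on the parameters.

With $r=x-b-W\mu$, the mean-field lower bound on $\log p_\theta(x)$ is

$$\ell(x,\mu;\theta)=\tfrac12\log\det\tfrac{\Lambda}{2\pi}-\tfrac12|r|_\Lambda^2-\tfrac12\sum_k\mu_k(1-\mu_k)|w_k|^2_\Lambda-\sum_k\mathrm{kl}(\mu_k,\pi_k).\tag{2}$$

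Let $\ell_\theta(x)=\max_\mu\ell(x,\mu;\theta)$, and let $\mu(x)$ be a measurable maximizer. When $0<\pi_k<1$, it satisfies

$$\operatorname{logit}\mu_k=\operatorname{logit}\pi_k+w_k^\top\Lambda r+(\mu_k-\tfrac12)|w_k|_\Lambda^2.\tag{3}$$

After its linearization parameters are optimized, the objective [1, Eq. (10)] gives the criterion

$$\mathrm{FAB}_K=\sup_{\theta,\{\mu_n\}}\Big\{\sum_{n=1}^N\ell(x_n,\mu_n;\theta)-\frac D2\sum_k\log n_k-\frac{2D+K}2\log N\Big\},\qquad n_k=\sum_n\mu_{nk}\ge1.\tag{4}$$

The constraint $n_k\ge1$ represents the shrinkage step. Without such a threshold the supremum is infinite. Let $\hat K$ maximize $\mathrm{FAB}_K$ over $0\le K\le K_{\max}$.

Shifting and rescaling the coordinates does not change $\hat K$, so we standardize the true noise. Our assumptions are:

**A1)** The data are i.i.d. copies of $x=W^\circ z^\circ+\varepsilon^\circ$, an LFM with $b^\circ=0$, $\Lambda^\circ=I$, $\pi^\circ\in(0,1)^{K_0}$ and $W^\circ=sA$. The columns $a_1,\dots,a_{K_0}$ of $A$ are linearly independent, and $s>0$.

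**A2)** $a_k^\top a_l\ne0$ for some $k\ne l$.

Thus $s$ is the signal-to-noise ratio. A circle marks quantities at the true parameter $\theta^\circ$: the density $p^\circ$, the maximizer $\mu^\circ(x)$, and $q^\circ=q_{\mu^\circ(x)}$. The large-sample objective is

$$L(\theta)=\mathbb E\,\ell_\theta(x),\qquad L_K=\sup\{L(\theta):\theta\text{ has }K\text{ features}\}.$$

The sequence $L_K$ is nondecreasing. For the exact likelihood, it would be constant from $K_0$ on.

### 2.1 The Variance Deficit

Call two states $z,z'\in\{0,1\}^{K_0}$ *coupled* if the coordinates where they differ include some $k\ne l$ with $a_k^\top a_l\neq0$. Let $\delta>0$ be the minimum of $|A(z-z')|$ over coupled pairs, and call the unordered pairs attaining it *minimal*. Put

$$\alpha=e^{-s^2\delta^2/8},\qquad \gamma=\mathbb E\log p^\circ(x)-L(\theta^\circ),\qquad \beta_d=1-\mathbb E\,\mathbb E_{z\sim q^\circ}(x-W^\circ z)_d^2 .$$

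Here $\gamma$ is the mean-field gap at the truth. The number $\beta_d$ is the noise variance that the E-step misses in coordinate $d$. Write $\pi^\circ(z)$ for the prior probability of the state $z$.

**Lemma 1.** *Assume A1 and A2. As $s\to\infty$, we have $\gamma=O(\alpha)$ and*

$$\beta_d=(B_d+o(1))\frac\alpha s,\qquad B_d=\frac{16}{\sqrt{2\pi}\,\delta^3}\sum_{\{z,z'\}\ \mathrm{minimal}}\sqrt{\pi^\circ(z)\pi^\circ(z')}\;\big(A(z-z')\big)_d^2 .\tag{5}$$

*In particular, $\beta=\sum_d\beta_d$ is positive and of exact order $\alpha/s$.*

### 2.2 Selection of the Number of Features

The following theorem is our main result.

**Theorem 2.** *Assume A1 and A2. There is $s_0=s_0(A,\pi^\circ)$ such that, for every $s\ge s_0$,*

$$L_{K_0-1}<L_{K_0}<L_{K_0+1}<L_{K_0+2}<\cdots.$$

To prove it, we suppose that $L_{K+1}=L_K$. No fitted noise variance can then be smaller than the true one. An entropy identity shows that the E-step must have moved enough to offset both the deficit $\beta$ and the information carried by the surplus features. We then show that its movement is at most a small fraction of what is needed, uniformly in $K$.

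**Corollary 3.** *Assume A1, A2 and $s\ge s_0$.*

1. *For every fixed $K_{\max}\ge K_0$, almost surely $\hat K=K_{\max}$ for all large $N$. If $K_{\max}\to\infty$ with $N$, then $\hat K\to\infty$ almost surely.*
2. *The same holds for the criterion $\sup_\theta\sum_n\ell_\theta(x_n)-\mathrm{pen}(N,K)$ whenever $\mathrm{pen}(N,K)=o(N)$ for each $K$.*
3. *The same holds for the maximized VB bound with posterior $q(\theta)\prod_{n,k}q(z_{nk})$, if each model has a fixed prior with a positive continuous density.*

The experiments in [1] start from $\min(N,D)$ features. With that choice, under the assumptions of the corollary, the global maximizer eventually keeps all $D$ of them.

## 3 Analysis and Refinements

**Consistent Cases** The next theorem shows that non-orthogonality and factorization are both needed for the failure.

**Theorem 4.** *Assume A1, and fix any $s>0$ and $K_{\max}\ge K_0$. Then $\Pr(\hat K=K_0)\to1$ in each of the following cases.*

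1. *The columns of $A$ are mutually orthogonal.*
2. *The product laws $q_{\mu_n}$ underlying (4) are replaced by arbitrary laws $q_n$ on $\{0,1\}^K$, with $n_k=\sum_n\mathbb E_{q_n}z_k$.*

Hence, under A1, for large $s$ and $K_{\max}>K_0$, the criterion (4) is consistent **if and only if the true features are orthogonal**. The penalty of [1] is adequate when the E-step is exact.

**Size of the Effect** The proof of Theorem 2 adds rare features of unrestricted norm. When $D>K_0$, a tiny feature usually suffices to cause overfitting.

**Proposition 5.** *Assume A1 and A2, and let $s\to\infty$. Every maximizer of $L$ with $K_0$ features has*

$$1/\lambda_d=1-(B_d+o(1))\,\alpha/s .$$

*Suppose also that $D>K_0$ and that every $B_d$ is positive; the latter holds for almost every $A$. Then, for large $s$,*

$$c\,\alpha^2/s^2\le L_{K_0+1}-L_{K_0}\le\sup_KL_K-L_{K_0}\le C\alpha .$$

*The lower bound is achieved by adding a feature of norm $O(\sqrt{\alpha/s})$.*

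The gain per observation is therefore exponentially small in $s^2$. This is compatible with the accurate selection reported in [1] at moderate sample sizes.

**Bias at Every Noise Level** The parameter estimates are inconsistent without any condition on $s$, even when $K_0$ is known.

**Proposition 6.** *Assume A1 and A2, and fix any $s>0$. For Lebesgue-almost every $\pi^\circ$, we have $L(\theta^\circ)<L_{K_0}$. Consequently, almost surely, no relabeling of $\theta^\circ$ is a limit point of estimates that attain $\mathrm{FAB}_{K_0}$ up to $o(N)$.*

## 4 Summary

For linearly independent features at low noise, orthogonality decides between consistent selection and no pruning at all. In the non-orthogonal case no sublinear penalty repairs the mean-field criterion, while an exact E-step does. The results concern global maximizers in fixed dimension. They do not describe the local optimum reached by a particular run of coordinate ascent. They also leave open the number selected for non-orthogonal features when $s<s_0$.

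---

# Supplementary Materials

A1 is assumed throughout. In arguments where $s\to\infty$, the positive constants $c,C$ depend only on $(A,\pi^\circ)$, never on $K$, and inequalities are asserted for large $s$. Elsewhere the constants may also depend on $s$ and $K$.

Since squared Hellinger distance is at most KL divergence, every event $E$ satisfies

$$\big(\sqrt{Q(E)}-\sqrt{P(E)}\big)^2\le\mathrm{KL}(Q\|P).\tag{6}$$

*Flipping* a feature means replacing $(w_k,\pi_k,b)$ by $(-w_k,1-\pi_k,b+w_k)$. This leaves $\ell_\theta$ unchanged.

## A Maximizers of the Lower Bound

**Lemma 7.** *For fixed $K$ and $s$, the supremum $L_K$ is attained with $\pi\in(0,1)^K$. Moreover, $N^{-1}\sup_\theta\sum_n\ell_\theta(x_n)\to L_K$ almost surely.*

*Proof.* Each coordinate of $x$ has a bounded density. Hence, given any $2^K$ points on the line, at least half its mass is at distance at least $c$ from all of them. By Glivenko–Cantelli, the same is eventually true of the sample, uniformly in the points. So both the expectation and the sample average of $\log p_\theta$ are at most

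$$\sum_d\big(\tfrac12\log\lambda_d-c\lambda_d\big).\tag{7}$$

As $\ell_\theta\le\log p_\theta$, we may confine $\lambda$ to a compact box in $(0,\infty)^D$.

We claim that every sequence $\theta_j$ then has a subsequence and a parameter $\theta$ with $\limsup_j\ell_{\theta_j}\le\ell_\theta$ pointwise. Choose the subsequence so that:

- $\lambda$ and $\pi$ converge;
- $|w_k|\to\infty$ for $k$ in a set $S$, and the other columns converge;
- for each $\bar z\in\{0,1\}^S$, the vector $b+\sum_{k\in S}w_k\bar z_k$ converges or tends to infinity.

On the set of convergent patterns $\bar z$, the limit is again an affine function of $\bar z$, since these functions form a finite-dimensional space. Use its coefficients as $b$ and $(w_k)_{k\in S}$ in $\theta$, and use the limits for the other entries.

Suppose that $\ell(x,\mu_j;\theta_j)$ stays bounded below and $\mu_j\to\mu$. The variance term in (2) forces $\mu_S$ to be a binary pattern $\bar z$, with $|\mu_{jk}-\bar z_k||w_k|\to0$ for $k\in S$. The residual term forces $\bar z$ to be a convergent pattern. Lower semicontinuity of $\mathrm{kl}$ gives $\limsup_j\ell(x,\mu_j;\theta_j)\le\ell(x,\mu;\theta)$, which proves the claim.

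Attainment follows by Fatou's lemma. A feature with $\pi_k\in\{0,1\}$ can be absorbed into $b$ and replaced by $(w_k,\pi_k)=(0,\frac12)$.

The functions $e^{\ell_\theta}$ are suprema of Gaussian bumps of bounded height and precision, so they are uniformly bounded and uniformly Lipschitz. The same is true of $\max(\ell_\theta,-M)$ for each $M$. The empirical measure converges almost surely in the bounded Lipschitz metric. Hence the upper limit of the sample supremum is at most $\sup_\theta\mathbb E\max(\ell_\theta,-M)$. By the claim and Fatou's lemma, this tends to $L_K$ as $M\to\infty$. The law of large numbers at a maximizer gives the lower limit. ∎

For such a maximizer $\theta$, let $Q$ be the law in which $(x,z^\circ)$ follows the truth and $z$ is then drawn from $q_{\mu(x)}$. Viewed as a law of $(x,z)$, it satisfies

$$\mathrm{KL}(Q\|P_\theta)=\mathbb E\log p^\circ(x)-L(\theta).$$

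Put $\varepsilon=x-b-Wz$ and $I_k=\mathbb E\,\mathrm{kl}(\mu_k,\pi_k)$. Part (a) below is an instance of the identity in [13]. Part (b) adapts the gradient condition of [16].

**Lemma 8.** *(a) We have $\mathbb E\mu=\pi$, $\mathbb E_Q[\varepsilon\,(1,z^\top)]=0$ and $\mathbb E_Q\varepsilon_d^2=1/\lambda_d$. Consequently,*

$$-L(\theta)=\tfrac D2\log(2\pi e)-\tfrac12\log\det\Lambda+\sum_kI_k.\tag{8}$$

*(b) If $L_{K+1}=L_K$, then every $\lambda_d\le1$, and*

$$\mathbb E\exp\big(y^\top\Lambda r-\tfrac12|y|_\Lambda^2\big)\le1\qquad\text{for all }y\in\mathbb R^D.\tag{9}$$

*Proof.* (a) The parameter $\theta$ also maximizes $\theta'\mapsto\mathbb E\,\ell(x,\mu(x);\theta')$. The three identities are its first-order conditions, and substitution gives (8).

(b) Add a feature $y$ with probability $t$, and optimize only its own variational parameter. The gain is $\mathbb E\log(1-t+tY)$, where $Y$ is the exponential in (9). This gain is nonpositive. Divide by $t$ and let $t\downarrow0$; monotone convergence gives (9).

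For fixed $\theta$, the difference $r-\varepsilon^\circ$ is bounded. Taking $y=t\mathbf e_d$ with $t\to\infty$, the left side of (9) is at least $\exp(\frac12t^2\lambda_d(\lambda_d-1)-O(t))$. Thus $\lambda_d\le1$. ∎

## B The E-step at the True Parameter

In this section and the next, A2 holds and $s\to\infty$.

**Lemma 9.** *Fix $x$ and let $p=p^\circ(\cdot\mid x)$. Let $\chi$ be the maximum of $\min\{p(z),p(z')\}$ over coupled pairs. Then $\mathrm{KL}(q^\circ\|p)\le C\chi$ and $\|q^\circ-p\|_1\le Cs^2\chi$.*

*Proof.* Flip coordinates so that $0$ is a mode of $p$. Then

$$p(z)\propto\exp\Big(h^\top z-\sum_{k<l}J_{kl}z_kz_l\Big),\qquad J_{kl}=\pm s^2a_k^\top a_l.$$

Let $S=\{k:p(\mathbf e_k)>\chi\}$. We have $J_{kl}=0$ for distinct $k,l\in S$, since otherwise $\mathbf e_k,\mathbf e_l$ would be coupled.

Every state $z$ not supported in $S$ has $p(z)\le\chi$. This is immediate if $z$ is coupled with $0$. Otherwise $p(z)=p(0)\prod_{k:z_k=1}(p(\mathbf e_k)/p(0))$, which is at most $p(\mathbf e_k)$ for some $k\notin S$.

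Let $\tilde p$ be $p$ conditioned on being supported in $S$. It is a product law, with $\|\tilde p-p\|_1\le C\chi$ and $\mathrm{KL}(\tilde p\|p)\le C\chi$. Optimality of $q^\circ$ gives the first claim. By (6), $\mu^\circ_k\le C\chi$ for $k\notin S$. For $k\in S$, equation (3) reads

$$\operatorname{logit}\mu_k^\circ=h_k-\sum_{l\notin S}J_{kl}\mu_l^\circ=h_k+O(s^2\chi),$$

and $h_k$ is the corresponding logit of $\tilde p$. The second claim follows. ∎

*Proof of Lemma 1.* For two states with midpoint $\bar x=sA(z+z')/2$,

$$\sqrt{p^\circ(x,z)p^\circ(x,z')}=\sqrt{\pi^\circ(z)\pi^\circ(z')}\;e^{-s^2|A(z-z')|^2/8}\,\phi(x-\bar x).\tag{10}$$

Bounding the minimum in Lemma 9 by the geometric mean gives

$$\gamma\le C\alpha,\qquad \mathbb E\big[(s+|x|)^2\|q^\circ-p^\circ(\cdot\mid x)\|_1\big]\le Cs^4\alpha,\qquad \mathbb E|\mu^\circ-z^\circ|\le e^{-cs^2}.\tag{11}$$

For the last bound, (10) also shows that an exact posterior draw differs from $z^\circ$ with exponentially small probability.

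Now write

$$\beta_d=\int\sum_z\big(p^\circ(x,z)-p^\circ(x)q^\circ(z)\big)(x-W^\circ z)_d^2\,dx .$$

Fix a small $\kappa>0$, and consider the balls of radius $\kappa s$ around the midpoints of minimal pairs. By Lemma 9 and (10), their complement contributes at most $\alpha e^{-cs^2}$ in absolute value.

*Every other state is strictly farther from such a midpoint than the pair is.* Suppose that $z''\notin\{z,z'\}$ is not. Put $\Delta=z''-z$ and $\Delta'=z'-z''$. Then $(A\Delta)^\top A\Delta'\ge0$, so $|A\Delta|^2+|A\Delta'|^2\le\delta^2$. Both norms are smaller than $\delta$. Hence the columns in the support of $\Delta$ are mutually orthogonal, and so are those in the support of $\Delta'$.

Since $z,z'$ are coupled, the nonnegative sum $\sum_{i,j}\Delta_i\Delta'_j\,a_i^\top a_j$ has a nonzero term, and therefore a positive one. In that term $i\ne j$, because $\Delta_i\Delta_i'\le0$. Then

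$$|\Delta_ia_i-\Delta'_ja_j|^2<|a_i|^2+|a_j|^2\le\delta^2 .$$

The left side is the squared distance of a coupled pair, a contradiction.

It follows that on the ball of $\{z,z'\}$, every other state is less probable than either of these by a factor $e^{-c_0s^2}$. Here $c_0$ does not depend on $\kappa$ once $\kappa$ is small. In particular, the balls are disjoint. Also $p^\circ\le\alpha e^{C\kappa s^2}$ on them. Choose $\kappa$ with $C\kappa<c_0/4$, so that errors of size $e^{-c_0s^2/2}p^\circ(x)$ integrate to $o(\alpha/s)$.

*On each ball, $q^\circ$ makes a hard choice.* Comparison with the point mass at the mode gives $\mathrm{KL}(q^\circ\|p^\circ(\cdot\mid x))\le K_0\log2$. So the other states have total $q^\circ$-mass $O(s^{-2})$. The states $z,z'$ differ in at least two coordinates. Exchanging one of these shows that $q^\circ(z)q^\circ(z')$ equals the product of the masses of two other states. Thus one of the pair, say $z$, has mass $1-O(s^{-2})$.

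By (3), the log odds under $q^\circ$ of changing any one coordinate of $z$ is then within $O(1)$ of the corresponding posterior log ratio. That ratio is at most $-c_0s^2$, so $q^\circ(z)\ge1-Ce^{-c_0s^2}$.

Let $t=\log(p^\circ(x,z)/p^\circ(x,z'))$. Comparison with the point mass at $z'$ gives $t\ge-Cs^2e^{-c_0s^2}$. So, outside a negligible slab, $q^\circ$ is exponentially close to the point mass at the more probable state.

Put $v=sA(z-z')$. Up to $o(\alpha/s)$, the ball therefore contributes

$$\int\sqrt{p^\circ(x,z)p^\circ(x,z')}\;e^{-|t|/2}\operatorname{sgn}(t)\,2v_d\,(x-\bar x)_d\,dx,$$

where the integral may be extended to $\mathbb R^D$. Under the density $\phi(x-\bar x)$, we have $t\sim N(t_0,s^2\delta^2)$ with $t_0=\log(\pi^\circ(z)/\pi^\circ(z'))$. Also $\mathbb E[x-\bar x\mid t]=v(t-t_0)/(s^2\delta^2)$. Since

$$\int e^{-|t|/2}\operatorname{sgn}(t)(t-t_0)\,dt=8,$$

equation (10) and dominated convergence give (5). ∎

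## C Proofs of Theorem 2 and Corollary 3

**Lemma 10.** *Let $s\to\infty$ along a sequence. For each $s$, let $\theta$ be a maximizer with any number $K=K_s$ of features, such that $L(\theta)\ge L(\theta^\circ)$. Along a subsequence, $K\ge K_0$ and the following holds after permuting and flipping features. If $W_*,\pi_*,z_*$ denote the first $K_0$ features and $\xi=x-W_*z_*$, then*

$$W_*/s\to A,\qquad\pi_*\to\pi^\circ,\qquad \xi/s\to0\text{ in }P_\theta\text{-probability},\qquad Q(z_*\ne z^\circ)\le e^{-cs^2}.$$

*Proof.* We have $\mathrm{KL}(Q\|P_\theta)\le\gamma\to0$. So under $P_\theta$, the independent sum $x/s$ converges in law to $Az^\circ$.

Call $\min\{\pi_k,1-\pi_k,|w_k|/s\}$ the size of feature $k$. If the largest size does not tend to zero, tightness lets us pass to a subsequence along which one summand $w_kz_k/s$ converges to a nondegenerate two-point variable. Remove it and repeat. The process stops, because $j$ such factors force the limit to have at least $j+1$ support points.

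Center each remaining feature at its more likely value, and divide the Gaussian term into many equal pieces. These summands form a null array. Along a subsequence, the remainder thus converges to an infinitely divisible law, by Khinchin's theorem [17, §9]. This law is a convolution factor of the law of $Az^\circ$, so it has bounded support. An infinitely divisible law with bounded support is a point mass [17, §24].

Hence $Az^\circ$ is distributed as a constant plus a finite sum of independent two-point variables. The convex hull of its support is both the zonotope generated by their steps and the parallelepiped $A[0,1]^{K_0}$. Every generator of a zonotope is parallel to an edge, so every step is parallel to some $a_i$. The $a_i$-coordinate takes only the values $0$ and $1$. Thus exactly one step is parallel to $a_i$, and it equals $\pm a_i$. After flipping, this proves the first three limits.

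Let $\nu$ be one fifth of the least distance between the points $Az$, and let $\mathcal Z=sA[0,1]^{K_0}$. The event $\mathrm{dist}(x,\mathcal Z)>\nu s$ has probability at most $e^{-cs^2}$ under the truth. By (6) and (11), such a bound also holds under $P_\theta$.

Under $P_\theta$, the vector $z_*$ is independent of $\xi$ and takes each value with probability at least $c$. If $|\xi|>2\nu s$ and $z_*$ maximizes $\xi^\top Az$, then $\mathrm{dist}(x,\mathcal Z)\ge|\xi|-o(s)>\nu s$. Therefore $|\xi|>2\nu s$ has exponentially small probability under $P_\theta$, and by (6) also under $Q$. Finally, $|\xi|\le2\nu s$ and $|\varepsilon^\circ|\le\nu s$ together force $z_*=z^\circ$. ∎

*Proof of Theorem 2.* Lemma 10 gives $L_{K_0-1}<L(\theta^\circ)\le L_{K_0}$ for large $s$. Suppose that $L_{K+1}=L_K$ for some $K=K_s\ge K_0$, along a sequence $s\to\infty$.

Take maximizers $\theta$ with $K$ features, and apply Lemmas 8 and 10. Call the features $k>K_0$ *surplus*, and flip them so that $\pi_k\le\frac12$. Let $m(x)$ be the first $K_0$ coordinates of $\mu(x)$. Define

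$$\Phi(m)=\sum_{k\le K_0}\mathrm{kl}(m_k,\pi^\circ_k),\qquad \mathcal E=\mathbb E\big[|m-\mu^\circ|_\infty+|\Phi(m)-\Phi(\mu^\circ)|\big],$$

$$\vartheta=\sum_{k>K_0}I_k-\tfrac12\log\det\Lambda .$$

Both parts of $\vartheta$ are nonnegative, by Lemma 8(b). The function $\Phi$ is Hölder continuous, so Lemma 10 and (11) give $\mathcal E\le e^{-c_1s^2}$.

**Step 1: comparison with the truth.** Since $\mathbb Em=\pi_*$, we have $\sum_{k\le K_0}I_k=\mathbb E\Phi(m)-\Phi(\pi_*)$. Also

$$-L(\theta^\circ)=\tfrac D2\log(2\pi e)-\tfrac\beta2+\mathbb E\Phi(\mu^\circ).$$

So (8) and $L(\theta)\ge L(\theta^\circ)$ give $\vartheta\le-\beta/2+\mathcal E+\Phi(\pi_*)$. By (11), $|\pi_*-\pi^\circ|\le C(\mathcal E+s^4\alpha)$, and $\Phi(\pi_*)\le C|\pi_*-\pi^\circ|^2$. Hence

$$0\le\vartheta\le-\beta/3+2\mathcal E.\tag{12}$$

In particular, $\vartheta\le2e^{-c_1s^2}$ and $|\Lambda-I|\le C\vartheta$. We will contradict (12) by proving $\mathcal E\le\vartheta/4+o(\beta)$.

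**Step 2: information controls the surplus features.** We claim that

$$\tau:=\sum_{k>K_0}\pi_k\min\{|w_k|^2,s^2\}\le C\vartheta.\tag{13}$$

Fix a surplus feature and put $\sigma=\mathbb E[\mu_k(1-\mu_k)]/\pi_k$. The equation $\mathbb E_Q[\varepsilon z_k]=0$ says that $\mathbb E[r\mu_k]/\pi_k=\sigma w_k$.

Apply the Donsker–Varadhan inequality to the density $\mu_k/\pi_k$, using (9) with $y=\sigma w_k$. This gives

$$I_k\ge\mathbb E\Big[\mu_k\log\frac{\mu_k}{\pi_k}\Big]\ge\tfrac12\pi_k\sigma^2|w_k|_\Lambda^2 .$$

The first inequality holds because the other part of $I_k$ is nonnegative by Jensen's inequality. This suffices when $\sigma\ge\frac14$.

If $\sigma<\frac14$, then $\mathbb E\mu_k^2>\frac34\pi_k$. Pinsker's inequality gives $I_k\ge2\operatorname{Var}\mu_k\ge\pi_k/2$, so $\pi_k\le4e^{-c_1s^2}$. Moreover, $\Pr(\mu_k>\frac12)\ge\mathbb E\mu_k^2-\pi_k/2\ge\pi_k/4$. Thus

$$I_k\ge\tfrac14\pi_k\,\mathrm{kl}(\tfrac12,\pi_k)\ge c\,\pi_ks^2 .$$

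Summing over $k$ proves (13).

**Step 3: the shift caused by the surplus features.** Fix $M$ so that $\mathbb E[(s+|x|)^2;\,x\notin\mathcal B]\le\alpha^2$, where $\mathcal B=\{|x|\le Ms\}$. We will choose a small $\kappa\in(0,1)$ and then a large $R$. Constants written $C$ depend on neither, while $C_R$ may depend on $R$.

Call a surplus feature *light* if $|w_k|\le\kappa s$, and *heavy* otherwise. Then $\sum_{\rm heavy}\pi_k\le\tau/(\kappa s)^2$. Put

$$b'=b+\sum_{\rm light}\pi_kw_k,\qquad u(x)=\sum_{\rm light}w_k(\mu_k-\pi_k)+\sum_{\rm heavy}w_k\mu_k,$$

so that $r=x-b'-W_*m-u$. By (13), $\xi-b'$ is bounded in $P_\theta$-probability. Hence $b'=o(s)$.

In (2), try the value $z\in\{0,1\}^{K_0}$ for the first $K_0$ features, $\pi_k$ for the light ones, and $0$ for the heavy ones. This gives the first inequality in

$$-\tfrac12|x-b'-W_*z|_\Lambda^2-C\le\ell_\theta(x)\le-\tfrac12|r|_\Lambda^2-\tfrac12\sum_{j\le K_0}m_j(1-m_j)|w_j|_\Lambda^2.\tag{14}$$

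The second follows by dropping nonpositive terms. Consequently $|r|+|u|\le C(s+|x|)$ everywhere.

On $\mathcal B$, equation (3) shifts the logit of a light feature by some $t$ with $|t|\le Cs|w_k|\le C\kappa s^2$. Since $|\mu_k-\pi_k|\le\pi_k|t|e^{|t|}$, the light part of $u$ has norm at most $Cse^{C\kappa s^2}\tau$.

For the heavy features, define

$$G=\Big\{x\in\mathcal B:\ s^2\sum_{\rm heavy}\mu_k\le R\Big\}.$$

Markov's inequality gives $\Pr(\mathcal B\setminus G)\le\tau/(\kappa^2R)$. On $G$, every heavy feature has $\mu_k\le\frac14$. If also $|w_k|>M_1s$, for a large constant $M_1$ independent of $\kappa$ and $R$, the logit shift in (3) is at most $-|w_k|^2/8$. Then $\mu_k|w_k|\le\pi_k$.

Let $U(x)$ be the sum of $\mu_k|w_k|$ over the other heavy features. Put $\vartheta'=e^{C_1\kappa s^2}\vartheta$, with a sufficiently large $C_1$ independent of $\kappa$ and $R$. We have shown that

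$$|u|\le\vartheta'+U\ \text{ and }\ U\le\frac{M_1R}s\ \text{ on }G,\qquad \mathbb EU\le\frac{M_1\tau}{\kappa^2s},\qquad\mathbb E|u|\le2\vartheta'+C\alpha^2.\tag{15}$$

We require $C_1\kappa<c_1/2$, so that $\vartheta'$ is exponentially small.

**Step 4: the M-step.** Let $\tilde z=(1,z_*^\top)^\top$. Under $Q$, the surplus features are independent of $z_*$ given $x$. So Lemma 8(a) gives

$$\mathbb E_Q[(x-W^\circ z_*)\tilde z^\top]=(b',\,W_*-W^\circ)\,\mathbb E_Q[\tilde z\tilde z^\top]+\mathbb E[u\,(1,m^\top)].$$

The left side would vanish if $z_*$ were an exact posterior draw. By (11), it is $O(s\mathcal E+s^4\alpha)$. The matrix $\mathbb E_Q[\tilde z\tilde z^\top]$ tends to an invertible matrix. Together with Step 1, this yields

$$\zeta:=|W_*-W^\circ|+|b'|+|\pi_*-\pi^\circ|+|\Lambda-I|\le C(s\mathcal E+s^4\alpha+\vartheta').\tag{16}$$

In particular, $\zeta$ is exponentially small. The first inequality in (14) now gives $p^\circ\le Ce^{\ell_\theta}$ on $\mathcal B$.

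On $G$, a feature counted in $U$ has $\mu_k|w_k|^2\le M_1^2R$. By (3), it satisfies $\mu_k\le C_R\pi_k\exp(w_k^\top\Lambda r-\frac12|w_k|_\Lambda^2)$. The second inequality in (14) then gives

$$p^\circ(x)\mu_k\le C_R\,\pi_k\exp\Big(-\tfrac12|r-w_k|_\Lambda^2-\tfrac12\sum_{j\le K_0}m_j(1-m_j)|w_j|_\Lambda^2\Big).$$

Let $z$ be $m$ rounded to a binary vector. Then $(m_j-z_j)^2\le m_j(1-m_j)$, and

$$x-W^\circ z-w_k=(r-w_k)+W_*(m-z)+O(1).$$

So the exponent is at most $C-c|x-W^\circ z-w_k|^2$, and hence at most $C-|x-W^\circ z-w_k|$. Therefore

$$p^\circ U\le C_RV\ \text{ on }G,\qquad V(x)=s\sum_{\rm heavy}\pi_k\sum_ze^{-|x-W^\circ z-w_k|}.\tag{17}$$

**Step 5: stability of the E-step.** The maximizer $\mu^\circ$ has jumps, so we use monotonicity in place of differentiation.

Choose vectors $v_k$ with $a_j^\top v_k=1$ for $j=k$ and $0$ otherwise. Replacing $x$ by $x+tv_k$ adds $st\mu_k$ to $\ell(x,\mu;\theta^\circ)$, up to terms free of $\mu$. Hence $t\mapsto\mu_k^\circ(x+tv_k)$ is nondecreasing. Define

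$$\omega(x,\rho)=\sum_{k\le K_0}\big[\mu_k^\circ(x+\rho v_k)-\mu_k^\circ(x-\rho v_k)\big].$$

Fix $x\in G$ and put $F=\ell(x,\cdot\,;\theta^\circ)$. With the surplus coordinates held fixed, $m$ maximizes $F$ plus a multilinear polynomial whose coefficients are $O(s^2\zeta+s|u|)$. In the sup norm, this polynomial has Lipschitz constant at most $s\rho/2$, where

$$\rho=\max\{\rho_0,\rho_1(x)\},\qquad\rho_0=C(s\zeta+\vartheta'+\alpha),\qquad\rho_1=CU.$$

Let $\Delta=|m-\mu^\circ(x)|_\infty$. Suppose that $m_k-\mu_k^\circ=\Delta$; the other sign is symmetric. With $\mu^+=\mu^\circ(x+\rho v_k)$, the optimality of $\mu^\circ$, $\mu^+$ and $m$ gives, in that order,

$$F(\mu^\circ)+s\rho\mu_k^+\ge F(\mu^+)+s\rho\mu_k^+\ge F(m)+s\rho m_k\ge F(\mu^\circ)+s\rho(\mu_k^\circ+\Delta/2).$$

Thus $\Delta\le2\omega(x,\rho)$.

The fixed-point equations also give $|\operatorname{logit}m_k-\operatorname{logit}\mu_k^\circ|\le s\rho+Cs^2\Delta$ for every $k$. Take any $\Theta\ge1$. Where $|\operatorname{logit}\mu|\le\Theta$, the derivative of $\mathrm{kl}(\mu,\pi^\circ_k)$ in $\mu$ is $O(\Theta)$. Elsewhere its derivative in $\operatorname{logit}\mu$ is $O(e^{-\Theta/2})$. Therefore

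$$|\Phi(m)-\Phi(\mu^\circ)|\le C\Theta\Delta+Ce^{-\Theta/2}(s\rho+s^2\Delta).$$

Use $\Theta=s^2$ when $\rho=\rho_0$, and $\Theta=4\log s$ otherwise. On $G$, the integrand of $\mathcal E$ is then at most

$$Cs^2\omega(x,\rho_0)+e^{-s^2/3}\rho_0+C(\log s)\,\omega(x,\rho_1)+C\rho_1.\tag{18}$$

**Step 6: integration.** For the constant radius $\rho_0\le1$, a Gaussian change of measure gives

$$\mathbb E\,\omega(x,\rho_0)=\sum_k\mathbb E\Big[(\mu_k^\circ-z_k^\circ)\,2\sinh(\rho_0v_k^\top\varepsilon^\circ)\,e^{-\rho_0^2|v_k|^2/2}\Big]\le\rho_0e^{-cs^2}.$$

The inequality follows from Cauchy–Schwarz and (11).

For the variable radius, fix $k$ and consider the lines $x_t=y+tv_k$ with $y\perp v_k$. The monotone function $t\mapsto\mu_k^\circ(x_t)$ defines a measure $\nu_y$ of mass at most one. By Fubini's theorem, the $k$-th term of $\mathbb E[\omega(x,\rho_1);G]$ is at most

$$C\int dy\int\nu_y(dt')\int_{T(y,t')}p^\circ(x_t)\,dt,\qquad T(y,t')=\{t:x_t\in G,\ |t-t'|\le\rho_1(x_t)\}.$$

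For $t\in T(y,t')$, (15) gives $|t-t'|\le CR/s$. Near $\mathcal B$, the function $\log p^\circ$ is $Cs$-Lipschitz, and $\log V$ is 1-Lipschitz unless $V\equiv0$. So $p^\circ$ and $V$ change by at most a factor $C_R$ between $x_t$ and $x_{t'}$.

By (17), the set $T(y,t')$ thus has length at most $C_RV(x_{t'})/p^\circ(x_{t'})$. The inner integral is therefore at most $C_RV(x_{t'})$. Since $\int\sup_tV(x_t)\,dy\le Cs\sum_{\rm heavy}\pi_k$, we obtain

$$\mathbb E[\omega(x,\rho_1);G]\le C_R\,\tau/(\kappa^2s).$$

Outside $G$, the integrand of $\mathcal E$ is bounded by a constant. Integrating (18) now gives

$$\mathcal E\le e^{-c_2s^2}\rho_0+\frac{\tau}{\kappa^2}\Big(\frac CR+\frac{C_R\log s}s\Big)+C\alpha^2,\tag{19}$$

with $c_2$ independent of $\kappa$ and $R$.

By (16), $\rho_0\le C(s^2\mathcal E+s^5\alpha+s\vartheta')$. Fix $\kappa$ with $C_1\kappa<\frac12\min\{c_1,c_2\}$. The first term of (19) is then $o(\mathcal E+\beta+\vartheta)$. By (13), we can fix $R$ so that the second is at most $\vartheta/5$ for large $s$. Hence $\mathcal E\le\vartheta/4+o(\beta)$.

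Substituting into (12) gives $0\le\vartheta/2\le-\beta/3+o(\beta)$. This is impossible, since $\beta>0$. ∎

*Proof of Corollary 3.* Each of the three criteria, divided by $N$, tends to $L_K$ almost surely. For the second criterion this is Lemma 7.

The other two are at most $\sup_\theta\sum_n\ell_\theta(x_n)$. For a lower bound, take a maximizer $\theta$ from Lemma 7 and put $\mu_n=\mu(x_n)$. For FAB, $n_k/N\to\pi_k>0$, so the constraint eventually holds and the penalty is $O(\log N)$. For VB, let $q(\theta)$ be uniform on a small cube around the maximizer. Its divergence from the prior does not depend on $N$. Apply the law of large numbers, and then shrink the cube.

By Theorem 2, each fixed $K\ge K_0$ therefore eventually beats every smaller value. ∎

## D Proofs for Section 3

The next lemma is a likelihood ratio bound of a familiar kind; see [18] for related bounds with a fixed kernel. We include a proof because our means are unbounded and our variance is unknown.

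**Lemma 11.** *Let $\mathcal F\ni p^\circ$ be the class of Gaussian mixtures with at most $M$ components and a common diagonal precision in a fixed compact box. Then*

$$\sup_{f\in\mathcal F}\sum_n\log\frac{f(x_n)}{p^\circ(x_n)}=O_p(\log\log N).$$

*Proof.* Let $g(y)=\sum_{j\le2M}c_je^{P_j(y)}$, where the $P_j$ are quadratic polynomials with bounded coefficients. We first show, by the ideal argument of [19], that

$$\|g\|_{C^1([-1,1]^D)}\le C\|g\|_{L^2([-1,1]^D)}.\tag{20}$$

By homogeneity in $(c_j)$, we may assume that all parameters lie in a compact set. The Taylor coefficients $g_i$, indexed by multi-indices $i$, are polynomials in the parameters. By Hilbert's basis theorem, those with $|i|\le i_0$ generate all the others, for some $i_0$.

A finitely generated ideal of entire functions is closed, by Cartan's theorem. The open mapping theorem and Cauchy's estimates therefore give $|g_i|\le C3^{-|i|}\max_{|j|\le i_0}|g_j|$ on the compact parameter set. After division by this maximum, the nonzero functions $g$ lie in a compact set of nonzero analytic functions on the polydisc of radius 2. The two norms are comparable on that set, which proves (20).

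With probability tending to one, the sample lies in $[-R,R]^D$, where $R=C\sqrt{\log N}$. Projecting the means onto this cube does not decrease the likelihood, so we restrict them to it. Let $h(f)=\|\sqrt f-\sqrt{p^\circ}\|_2$.

Take $0<t<\sigma\le2$ and put $S=C(R+\sqrt{\log(4/t)})$. Outside $[-S,S]^D$, the functions $\sqrt f$ have an envelope of $L^2$ norm at most $t/4$. Inside, apply (20) to $f-p^\circ$ on cubes of side $2/S$. After rescaling such a cube to $[-1,1]^D$, the functions $\log f$ and $\log p^\circ$ have bounded gradients. Dividing by $\sqrt f+\sqrt{p^\circ}$ shows that, when $h(f)\le\sigma$, the function $\sqrt f-\sqrt{p^\circ}$ is bounded and Lipschitz on $[-S,S]^D$ with constant $S^C\sigma$.

This family is definable in the real exponential field, which is o-minimal [20]. It is therefore a VC-subgraph class of bounded index [21], and has polynomial $L^2$ covering numbers [22, Theorem 2.6.7]. The Lipschitz bound converts these into sup-norm covers on the cube. Hence $\{f:h(f)\le\sigma\}$ is covered by at most $(S\sigma/t)^C$ Hellinger brackets of size $t$. For $\sigma\ge N^{-1/2}$, its bracketing entropy integral satisfies $J(\sigma)\le C\sigma\sqrt{\log\log N}$.

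Put $\psi_f=\log\frac{f+p^\circ}{2p^\circ}$, so that $\log(f/p^\circ)\le2\psi_f$. Theorem 3.4.4 of [22] states that $\mathbb E\psi_f\le-c\,h(f)^2$ and

$$\mathbb E\sup_{h(f)\le\sigma}\Big|\sum_n(\psi_f(x_n)-\mathbb E\psi_f)\Big|\le C\sqrt N J(\sigma)\Big(1+\frac{J(\sigma)}{\sigma^2\sqrt N}\Big).$$

Let $\sigma_N^2=(\log\log N)/N$. At $\sigma=2^j\sigma_N$, the right side is at most $C2^j\log\log N$. By Markov's inequality, the shell $2^{j-1}\sigma_N<h\le2^j\sigma_N$ contains an $f$ with $\sum_n\psi_f(x_n)>0$ with probability $O(2^{-j})$. For fixed $j$, the supremum over $h\le2^j\sigma_N$ is $O_p(\log\log N)$. Summing over the outer shells finishes the proof. ∎

*Proof of Theorem 4.* In both cases the true posterior is an admissible variational law. So, with probability tending to one,

$$\mathrm{FAB}_{K_0}\ge\sum_n\log p^\circ(x_n)-\frac{DK_0+2D+K_0}2\log N.\tag{21}$$

Suppose that a fit with $K\ne K_0$ features scores at least $\mathrm{FAB}_{K_0}-1$. We may take $\pi_k=n_k/N$, since this can only increase its score. Its log-likelihood is at least $\sum_n\log p^\circ(x_n)-O(\log N)$. By (7), its precision lies in a fixed compact box.

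The functions $\psi_f$ above are locally uniformly Lipschitz and have the integrable envelope $C(1+|x|^2)$. They therefore obey a uniform law of large numbers. Since $\mathbb E\psi_f\le-c\,h(f)^2$, we get $h(p_\theta)=o_p(1)$, uniformly over such fits.

The density $p^\circ$ has $2^{K_0}$ distinct components. By identifiability of finite Gaussian mixtures and a weak limit argument, it has positive $L^1$ distance from the mixtures with fewer components and precision in the box. If fewer than $K_0$ features had $\pi_k\ge c'$, then $p_\theta$ would be within $2Kc'$ of such a mixture. This is impossible for small $c'$.

Hence $K>K_0$ and $\sum_k\log n_k\ge K_0\log(c'N)$. By Lemma 11, the score exceeds the right side of (21) by at most $O_p(\log\log N)-\frac12\log N$. The probability that such a fit exists tends to zero. ∎

*Proof of Proposition 5.* It suffices to argue along the subsequences of Lemma 10 with $K=K_0$. We use the notation of Section C. There are no surplus features, so $u=0$ and $G=\mathcal B$.

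The regression identity in Step 4 gives $|W-W^\circ|+|b|\le C(s\mathcal E+s^4\alpha)$. By the orthogonality relations in Lemma 8(a),

$$1/\lambda_d=\mathbb E_Q(x-W^\circ z)_d^2-\mathbb E_Q\big(b+(W-W^\circ)z\big)_d^2=1-\beta_d+O(s^2\mathcal E+s^8\alpha^2).$$

Thus $\zeta\le C(s^2\mathcal E+s^4\alpha)$, which is exponentially small. Steps 5 and 6 apply with $U=\tau=\vartheta'=0$ and do not need (9). They give $\mathcal E\le Ce^{-c_2s^2}(s\zeta+\alpha)+C\alpha^2$, so $\mathcal E\le\alpha e^{-cs^2}$. The variance formula now follows from Lemma 1.

For the lower bound, choose a unit vector $v$ with $W^\top v=0$. Add the feature $y=t\Lambda^{-1}v$ with probability $\frac12$, and subtract $y/2$ from $b$. Optimizing only its own variational parameter gains

$$\mathbb E\log\cosh(t\,v^\top r/2)-\tfrac18t^2\,v^\top\Lambda^{-1}v .$$

The variable $v^\top r=v^\top\varepsilon^\circ+v^\top\big((W^\circ-W)z^\circ-b\big)$ has second moment at least one and a bounded fourth moment. Since every $B_d$ is positive, $v^\top\Lambda^{-1}v\le1-c\alpha/s$. Using $\log\cosh a\ge a^2/2-a^4/12$, the gain is at least $ct^2\alpha/s-Ct^4$. Take $t^2$ to be a small multiple of $\alpha/s$.

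The upper bound follows from $L_K\le\mathbb E\log p^\circ=L(\theta^\circ)+\gamma$. ∎

*Proof of Proposition 6.* Put $J=W^{\circ\top}W^\circ$, $\eta_k=\operatorname{logit}\pi^\circ_k$ and $h_k=\eta_k+w_k^{\circ\top}x-J_{kk}/2$. The maximizer $\mu^\circ$ can be taken to be a bounded function of $h$ alone. The law of $h$ is a Gaussian mixture with nonsingular covariance $J$, whose means and weights are analytic in $\eta$. Hence $\pi_k^\circ-\mathbb E\mu_k^\circ$ is real analytic in $\eta\in\mathbb R^{K_0}$.

Let $y_k=e^{h_k}$. Expanding (3) and the exact posterior gives

$$\mu^\circ_k=y_k-y_k^2-\sum_{l\ne k}J_{kl}\,y_ky_l+O(|y|^3),$$

$$\mathbb E[z^\circ_k\mid x]=y_k-y_k^2+\sum_{l\ne k}(e^{-J_{kl}}-1)\,y_ky_l+O(|y|^3).$$

The error bounds hold for all $y$, because the left sides are bounded. Set every $e^{\eta_k}=t$ and let $t\to0$. Then

$$\pi_k^\circ-\mathbb E\mu_k^\circ=\sum_{l\ne k}(e^{-J_{kl}}-1+J_{kl})\,\mathbb E[y_ky_l]+O(t^3).$$

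For an index $k$ as in A2, this is at least $ct^2$. So the analytic function is not identically zero, and it vanishes only on a null set.

Wherever it is nonzero, Lemma 8(a) shows that $L(\theta^\circ)<L_{K_0}$. The last assertion follows from $\mathrm{FAB}_{K_0}/N\to L_{K_0}$, continuity of $L$, and the uniform law of large numbers near the finitely many relabelings of $\theta^\circ$. ∎
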